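# The Largest Gap Between the Average and Maximal Error Exponents for Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazari, Pradhan and Anastasopoulos showed that the average error reliability function of a two-user discrete memoryless multiple-access channel exceeds the maximal error reliability function by at most $\min\{R_X,R_Y\}$. It is shown here that this bound is attained. For every compact set of rate pairs with $0<R_X<R_Y$, there is one channel whose two reliability functions are positive, finite, and differ by exactly $R_X$ on the whole set. The proof does not evaluate either function. It converts optimal codes for one criterion into optimal codes for the other. In addition, for any number of users and any positive rates, the supremum of the gap over channels is shown to be the sum of the rates minus the largest rate. Private randomization at the encoders does not reduce this supremum. The channels have finite but large alphabets.

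## I. Introduction

A designer who knows the error probability of a system, averaged over its messages, may need a guarantee for every message. How much reliability does the stronger guarantee cost? With one transmitter it costs nothing in the exponent, because the worse half of the codebook can be discarded. With several transmitters the unreliable objects are combinations of messages, and these cannot be discarded one at a time.

A two-user discrete memoryless multiple-access channel (DM-MAC) is a stochastic matrix $W:\mathcal X\times\mathcal Y\to\mathcal Z$ on finite alphabets, used independently in each position:
$$W^n(\mathbf z|\mathbf x,\mathbf y)=\prod_{t=1}^nW(z_t|x_t,y_t).$$
Its average error capacity region was found by Ahlswede [1] and Liao [2]. Dueck [3] showed that the maximal error region can be smaller. Ahlswede and Cai [4] studied list codes under maximal error for deterministic channels whose output reveals one input. The difference between the regions disappears if the encoders may randomize (see Cai [5]), or if they receive arbitrarily little help from a node that knows both messages (Noorzad, Effros and Langberg [6]).

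Lower bounds on the average error reliability function $E^*_{av}$ were obtained by random coding [7], [8], by expurgating one codebook [9], and by structured codes [10]. Haroutunian [11] gave a sphere packing bound. Nazari, Pradhan and Anastasopoulos [12], [13] gave upper bounds on the maximal error reliability function $E^*_m$. To transfer such bounds to the average error, they proved [14, Lemma 5] that
$$E^*_m(R_X,R_Y)\le E^*_{av}(R_X,R_Y)\le E^*_m(R_X,R_Y)+\min\{R_X,R_Y\}.\tag{1}$$

We ask whether the last term is really needed. It comes from bounding one of exponentially many error probabilities by their sum, which looks wasteful for a memoryless channel. Dueck's example shows that the gap can be positive, at rates where $E_m^*=0$. We know of no earlier example that attains the upper bound in (1) at positive rates with finite exponents, or that is shown to approach it.

Theorem 1 gives, for any compact subset of $\{0<R_X<R_Y\}$, a channel with $0<E_m^*<\infty$ and $E^*_{av}=E^*_m+R_X$ on that subset. Theorem 2 determines the supremum of the gap for any number of users and all positive rates, including equal ones. It also shows that the supremum is the same for stochastic encoders, in contrast with the situation for capacity regions. We do not decide whether the supremum is attained when $R_X=R_Y$, for more than two users, or for stochastic encoders.

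The guiding idea for Theorem 1 is freezing in Derrida's random energy model [15], where a sum of exponentially many terms is comparable to its largest term. Its connection with random codes is well known, as is the cavity method of removing one coordinate, which we also borrow; see [16]. Here freezing must be proved for an unknown optimal code, with no random ensemble available.

Section II collects definitions and known tools. Section III constructs the channel and proves equality in (1). Section IV treats several users and stochastic encoders. The longer proofs are in the Appendix.

## II. Preliminaries

Logarithms are natural, $[L]=\{1,\dots,L\}$, and $h$ is the binary entropy function. We write $D(\cdot\|\cdot)$ for relative entropy and $\mathrm{TV}$ for total variation distance. The symbol $o_n(1)$ denotes a quantity that vanishes as $n\to\infty$ with the channel fixed.

**Definition 1.** A code of length $n$ for a $K$-user DM-MAC assigns a codeword to each of the $M_i$ messages of user $i$, and has a decoder for the message tuple. Its *average* and *maximal* error probabilities are the mean and the maximum, over message tuples, of the probability of incorrect decoding. Following [14], a code is *good* if no user has a repeated codeword.

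**Definition 2.** A sequence of codes, with lengths running through an infinite set, has rates $(R_1,\dots,R_K)$ if $\liminf\frac1n\log M_i\ge R_i$ for all $i$. The reliability functions $E^*_{av}$ and $E^*_m$ are the suprema, over such sequences, of $\limsup-\frac1n\log e$, where $e$ is the average or the maximal error probability, respectively.

This convention does not presuppose that limits exist. It allows the $o(n)$ loss in $\log M_i$ that expurgation causes.

**Fact 1** ([14] for $K=2$). *If $0<R_1\le\dots\le R_K$, then $E_m^*\le E_{av}^*\le E^*_m+\sum_{i<K}R_i$.*

The argument of [14] works for every $K$. Discarding a user's worst messages does not increase the average error $e$, so assume $\frac1n\log M_i\to R_i$. Keep the better half of the messages of user $K$. Every remaining tuple then has error probability at most $2e\prod_{i<K}M_i$.

**Fact 2** (Tsfasman, Vlăduţ and Zink [17]). *Let $q$ be an even power of a prime and $0<\kappa<1-1/(\sqrt q-1)$. There is a sequence of $q$-ary codes $\mathcal C$ with $\frac1n\log_q|\mathcal C|\to\kappa$ in which distinct codewords agree in at most $n(\kappa+1/(\sqrt q-1)+o_n(1))$ positions.*

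**Fact 3** (Sinkhorn [18]). *The rows and columns of a finite matrix with positive entries can be multiplied by positive numbers to give a joint distribution with any prescribed strictly positive marginals.*

**Fact 4** (existence of strong extractors; see [19]). *Let $\mathcal S$ be finite, $0<\varepsilon<1$, and let $L,N$ be positive integers with $\varepsilon^2N\ge\log|\mathcal S|$. There are maps $f_1,\dots,f_N:\mathcal S\to[L]$ with the following property. If $\max_s\Pr(S=s)\le\varepsilon^2/(2L)$, and $U$ is uniform on $[N]$ and independent of $S$, then $(U,f_U(S))$ is within total variation $\varepsilon$ of uniform on $[N]\times[L]$.*

To check the constants, put $m=\lceil L/\varepsilon^2\rceil$. The law of $S$ is a mixture of uniform laws on $m$-element sets. Choose the maps at random. Hoeffding's inequality and a union bound, over these sets and over subsets of $[N]\times[L]$, bound the failure probability by $|\mathcal S|^m2^{NL}e^{-2\varepsilon^2mN}<1$.

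**Fact 5** (Marton [20]). *If a set contains a fraction at least $e^{-a}$ of all words of length $m$ over a finite alphabet, then the expected Hamming distance from a uniform word to the set is at most $\sqrt{ma/2}$.*

## III. Main Result

In our channel the receiver sees the letter of the second user without noise. It sees the letter of the first user either exactly or as one of two candidates. The probability of each ambiguity depends on the second user's letter.

Nonzero letters of the second user make ambiguities more likely, so an optimal code uses them as sparingly as its rate permits. This forces their values to be almost uniform. They are of two kinds. The first kind leaves little uncertainty about which pair of the first user's codewords is most confusable. The second kind removes the exponential uncertainty that remains.

Fix a compact set $\mathcal R\subset\{0<R_X<R_Y\}$, and $\rho>0$ such that $R_Y-R_X\ge2\rho$ on $\mathcal R$. Let $q$ be a power of $4$, and put
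$$\ell=\log q,\quad\varepsilon=\frac1{\log\ell},\quad\gamma=\sqrt\varepsilon,\quad N=\lceil\ell^2\rceil,\quad L_1=\lceil q^{1-\gamma}\rceil,\quad L_2=\lceil\ell^{1/5}\rceil .$$

In all lemmas of this section, $(R_X,R_Y)\in\mathcal R$, the number $q$ is sufficiently large in terms of $\mathcal R$ and $\rho$, and then $n$ is sufficiently large. The symbols $O(\cdot)$ and $o(\cdot)$ without a subscript refer to $q\to\infty$. They are uniform over $\mathcal R$ and do not depend on the codes.

Let $\mathcal X=[q]$. Let $\mathcal S$ consist of the two-element subsets of $\mathcal X$ and one extra symbol $*$. Fact 4 provides maps $f_j:\mathcal X\to[L_1]$ and $g_j:\mathcal S\to[L_2]$, $j\in[N]$. Let $\mathcal Y$ be the disjoint union of $\{0\}$, $\mathcal Y_1$ and $\mathcal Y_2$, where $\mathcal Y_i$ is a copy of $[N]\times[L_i]$. Then $|\mathcal Y|\le q$. Put
$$\theta=\frac\rho{\log|\mathcal Y_2|},\qquad c_1=\log|\mathcal Y_1|,\qquad c_2=\log\frac{|\mathcal Y_2|}\theta .$$
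Thus $c_1=(1-o(1))\ell$ and $c_2=(\frac{11}5+o(1))\log\ell$. Define $d(0)=1$, and $d(y)=1-c_i/(2c_1)$ for $y\in\mathcal Y_i$. Then $d=\frac12$ on $\mathcal Y_1$, and
$$\tfrac12\le d(y)\le1-\frac{\log\ell}\ell\qquad(y\ne0).\tag{2}$$

Let $x\ne x'$. A letter $(j,b)\in\mathcal Y_1$ *matches* $\{x,x'\}$ if $b\in\{f_j(x),f_j(x')\}$. A letter $(j,b)\in\mathcal Y_2$ matches $\{x,x'\}$ if $b=g_j(\{x,x'\})$. Define
$$w_y(x,x')=e^{-q\,d(y)}\cdot\begin{cases}e^{\ell^2}&\text{if }y\in\mathcal Y_1\text{ matches }\{x,x'\},\\ L_2&\text{if }y\in\mathcal Y_2\text{ matches }\{x,x'\},\\1&\text{otherwise.}\end{cases}$$

**Definition 3.** On input $(x,y)$, the channel $W_q$ outputs $(y,\{x,x'\})$ with probability $w_y(x,x')$ for each $x'\ne x$. With the remaining probability it outputs $(y,\{x\})$.

This is a channel because $qe^{-q/2+\ell^2}<1$.

For an ordered pair $\sigma=(\mathbf x,\mathbf x')$ of distinct words, let $A=A(\sigma)=\{t:x_t=x'_t\}$. For $\mathbf y\in\mathcal Y^n$, let $T_i=\{t:y_t\in\mathcal Y_i\}$ and $\Delta(\mathbf y)=\sum_td(y_t)$. Let $m_i$ count the positions $t\in T_i\setminus A$ at which $y_t$ matches $\{x_t,x'_t\}$. Set
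$$G(\sigma,\mathbf y)=\sum_{t\notin A}\log w_{y_t}(x_t,x_t')=-q\Delta(\mathbf y)+q\sum_{t\in A}d(y_t)+\ell^2m_1+m_2\log L_2.\tag{3}$$
The last two terms have a sum between $0$ and $n\ell^2$, and $-qn\le G\le0$.

When $(\mathbf x,\mathbf y)$ is sent, $\mathbf x'$ is consistent with the output with probability $e^{G(\sigma,\mathbf y)}$. Hence, for a good code $\mathcal C_X\times\mathcal C_Y$, a decoder that picks any consistent codeword satisfies
$$\Pr(\text{error}\mid\mathbf x,\mathbf y)\le\sum_{\mathbf x'\in\mathcal C_X\setminus\{\mathbf x\}}e^{G((\mathbf x,\mathbf x'),\mathbf y)}.\tag{4}$$

**Definition 4.** Given $\mathcal C_X$, let $F(\mathbf y)=\max_\sigma G(\sigma,\mathbf y)$, where $\sigma$ ranges over pairs of distinct codewords of $\mathcal C_X$. The *pair exponent* $E=E(R_X,R_Y)$ is the supremum of $\limsup-\frac1n\max_{\mathbf y\in\mathcal C_Y}F(\mathbf y)$ over sequences of good codes with rates $(R_X,R_Y)$.

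We will show that $E_m^*\le E$ and $E^*_{av}\ge E+R_X$. The first two lemmas identify the natural input distribution of the second user and bound $E$. Write $\kappa=R_X/\ell$.

**Lemma 1.** *There is $\beta\in[1,2]$ such that the distribution $P(y)\propto e^{2\beta c_1d(y)}$ has entropy $R_Y$. With $\theta_i=P(\mathcal Y_i)$ and $\bar d=\sum_yP(y)d(y)$,*
$$\theta_1=\frac{R_Y-\rho+o(1)}\ell,\qquad\theta_2=(1+o(1))\theta,\qquad\bar d=1-O(1/\ell).$$

**Lemma 2.** *We have $E_m^*\le E\le q$ and*
$$E\ge q(\bar d-\kappa-2q^{-1/2})=q(1-O(1/\ell)).\tag{5}$$

*Proof.* Both lemmas are proved in Appendix A.1. ∎

By diagonalization, there is a sequence of good codes with rates $(R_X,R_Y)$ and $F\le-n(E-o_n(1))$ on $\mathcal C_Y$. Fix one. After discarding codewords, $M=|\mathcal C_X|$ satisfies $\frac1n\log M\to R_X$.

We will need to vary one letter of $\mathbf y$ at a time, which may be impossible inside $\mathcal C_Y$. The optimality of the code lets us replace $\mathcal C_Y$ by a smooth distribution.

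**Lemma 3.** *There are strictly positive distributions $\nu$ on $\mathcal Y^n$ such that:*

*(a) $\max_{\mathbf y}\nu(\mathbf y)\le e^{-n(R_Y-o_n(1))}$;*

*(b) $F(\mathbf Y)\le-n(E-o_n(1))$ with probability $1-o_n(1)$ when $\mathbf Y\sim\nu$;*

*(c) $\nu(\mathbf y)\le2\nu(\mathbf y')$ whenever $\mathbf y'$ arises from $\mathbf y$ by changing one letter of $\mathcal Y_2$ to another letter of $\mathcal Y_2$.*

*Proof.* See Appendix A.2. ∎

Consider joint laws of a pair $\sigma=(\mathbf X,\mathbf X')$ of distinct codewords of $\mathcal C_X$ and a word $\mathbf Y$. Call such a law *admissible* if $\mathbf X$ is uniform on $\mathcal C_X$ and $\mathbf Y\sim\nu$. The next lemma says that $\nu$ is close to $P^n$ and that $\mathcal C_X$ nearly meets the Singleton bound. Put $\xi=q^{-1/5}$.

**Lemma 4.** *(a) Some admissible law $\pi_0$ satisfies $\mathbb E_{\pi_0}\sum_{t\in A}d(Y_t)\ge n(\kappa-o_n(1))$.*

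*(b) $D(\nu\|P^n)\le n\xi^2$, and the marginals of $\nu$ satisfy $\sum_t\mathrm{TV}(\nu_t,P)\le n\xi$.*

*(c) There is an integer $k=n(\kappa+O(\ell^{-2}))$ such that distinct codewords of $\mathcal C_X$ agree in fewer than $k$ positions.*

*Proof.* See Appendix A.3. ∎

A small subcode of $\mathcal C_X$ might dominate $\sum_\sigma e^{G(\sigma,\mathbf y)}$. To prevent this we weight the codewords. Apply Fact 3 to the matrix with entries $\sum_{\mathbf x'\neq\mathbf x}e^{G((\mathbf x,\mathbf x'),\mathbf y)}$, indexed by $\mathcal C_X\times\mathcal Y^n$. It gives weights $u(\mathbf x)>0$ such that, with
$$\mu_{\mathbf y}(\sigma)=\frac{u(\mathbf x)e^{G(\sigma,\mathbf y)}}{Z(\mathbf y)},\qquad Z(\mathbf y)=\sum_{\sigma=(\mathbf x,\mathbf x')}u(\mathbf x)e^{G(\sigma,\mathbf y)},$$
the law $\pi(\sigma,\mathbf y)=\nu(\mathbf y)\mu_{\mathbf y}(\sigma)$ is admissible. Every admissible law $\pi'$ satisfies
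$$\mathbb E_{\pi'}G\le\mathbb E_\pi G+2\log M.\tag{6}$$
Indeed, $\log\mu_{\mathbf Y}(\sigma)-G$ has the same mean under all admissible laws. The mean of $\log\mu_{\mathbf Y}(\sigma)$ is at most $0$ under $\pi'$, and equals $-H(\sigma|\mathbf Y)\ge-2\log M$ under $\pi$.

The matches of the first kind use up almost all the entropy of $\sigma$.

**Lemma 5.** *Under $\pi$, we have $H(\sigma)\le n(R_X+o(1))$ and $\mathbb E[m_1]\log L_1\ge n(R_X-o(1))$.*

*Proof.* See Appendix A.4. ∎

If $\mu_{\mathbf Y}$ were spread over many pairs, there would also be many matches of the second kind. There is not enough entropy left for them, so $\mu_{\mathbf Y}$ must have a large atom.

**Lemma 6.** *For $\mathbf Y\sim\nu$, we have $\mathbb E\max_\sigma\mu_{\mathbf Y}(\sigma)\ge1/\ell$.*

*Proof.* See Appendix A.5. ∎

This lower bound does not depend on $n$. That is why the next result is an exact equality for a fixed channel.

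**Theorem 1.** *For every compact set $\mathcal R\subset\{0<R_X<R_Y\}$, there is a two-user DM-MAC such that, for all $(R_X,R_Y)\in\mathcal R$,*
$$0<E^*_m(R_X,R_Y)<\infty\qquad\text{and}\qquad E^*_{av}(R_X,R_Y)=E^*_m(R_X,R_Y)+R_X.$$

*Proof.* Take $W_q$ with $q$ large, and fix a rate pair in $\mathcal R$. Let $\mathcal C'_X$ consist of $\lceil M/n\rceil$ codewords of largest weight $u$. Let $\sigma^*(\mathbf y)$ maximize $\mu_{\mathbf y}$, and let $\mathbf x^*(\mathbf y)$ be its first word. Since $\mathbf X$ is uniform under $\pi$,
$$\mathbb E\big[\mu_{\mathbf Y}(\sigma^*)1\{\mathbf x^*\in\mathcal C'_X\}\big]\le\pi(\mathbf X\in\mathcal C_X')\le2/n.$$
By Lemma 6, the words $\mathbf y$ with $\mathbf x^*\notin\mathcal C'_X$ and $\mu_{\mathbf y}(\sigma^*)\ge1/(2\ell)$ therefore have $\nu$-measure at least $1/(2\ell)-2/n$. Let $\mathcal C'_Y$ consist of those that also satisfy the bound in Lemma 3(b). Then $\nu(\mathcal C_Y')\ge1/(3\ell)$. By Lemma 3(a), the good codes $\mathcal C'_X\times\mathcal C'_Y$ have rates $(R_X,R_Y)$.

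For $\mathbf y\in\mathcal C'_Y$, every word of $\mathcal C'_X$ has weight at least $u(\mathbf x^*)$. Hence
$$u(\mathbf x^*)\sum_{\mathbf x\in\mathcal C'_X}\sum_{\mathbf x'\ne\mathbf x}e^{G((\mathbf x,\mathbf x'),\mathbf y)}\le Z(\mathbf y)\le2\ell\,u(\mathbf x^*)e^{F(\mathbf y)}.$$
By (4), the average error probability of $\mathcal C'_X\times\mathcal C'_Y$ is at most $(2\ell n/M)e^{-n(E-o_n(1))}$. Together with Fact 1 and Lemma 2, this gives
$$E+R_X\le E^*_{av}\le E^*_m+R_X\le E+R_X .$$
So equality holds throughout, and $0<E\le q$ by Lemma 2. ∎

Exchanging the users covers compact subsets of $\{0<R_Y<R_X\}$.

## IV. Several Users and Stochastic Encoders

A *stochastic encoder* assigns to each message a distribution on input words. The users randomize independently, and the decoder does not see their random choices. The error probability of a message tuple is averaged over these choices. Let $E^*_s$ be the reliability function for the maximum of this probability over tuples. Clearly $E^*_s\ge E^*_m$.

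For two users, stochastic encoders attain the average error capacity region under the maximal error criterion [5]. One might expect them to recover a fixed part of the exponent as well. The next theorem shows that they need not.

**Theorem 2.** *Let $K\ge2$, $0<R_1\le\dots\le R_K$ and $\eta>0$. There is a $K$-user DM-MAC whose reliability functions at these rates are positive and finite and satisfy*
$$E^*_{av}-\sum_{i<K}R_i\ \le\ E^*_m\ \le\ E^*_s\ \le\ E^*_{av}-\sum_{i<K}R_i+\eta .$$
*Consequently, with suprema over the channels for which these functions are finite,*
$$\sup_W(E^*_{av}-E^*_m)=\sup_W(E^*_{av}-E^*_s)=\sum_iR_i-\max_iR_i .$$

*Proof.* See Appendix A.6. ∎

In particular, there is no pair of positive rates at which $\min\{R_X,R_Y\}$ in (1) can be replaced by a smaller number valid for all channels.

## V. Appendix

### Appendix A.1

*Proof of Lemma 1.* Let $\beta$ range over $[1,1+2(\log\ell)/c_1]$. The masses of $\{0\}$, $\mathcal Y_1$ and $\mathcal Y_2$ are proportional to
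$$1,\qquad e^{-(\beta-1)c_1},\qquad\theta e^{-(\beta-1)c_2}=(1+o(1))\theta.$$
The middle number decreases from $1$ to $\ell^{-2}$. Moreover,
$$H(P)=H(1-\theta_1-\theta_2,\theta_1,\theta_2)+\theta_1c_1+\theta_2\log|\mathcal Y_2|.$$
As $q\to\infty$, this tends to infinity at the left endpoint and to $\rho<R_Y$ at the right endpoint. So some $\beta$ gives $H(P)=R_Y$.

For this $\beta$ we have $\theta_1\le R_Y/c_1=o(1)$, and therefore $\theta_2=(1+o(1))\theta$. The entropy formula now gives $\theta_1c_1=R_Y-\rho+o(1)$. Finally, $1-\bar d=\theta_1/2+\theta_2c_2/(2c_1)=O(1/\ell)$. ∎

*Proof of Lemma 2.* Since $w_y$ is symmetric,
$$\sum_{\mathbf z}\min\{W_q^n(\mathbf z|\mathbf x,\mathbf y),W_q^n(\mathbf z|\mathbf x',\mathbf y)\}=e^{G((\mathbf x,\mathbf x'),\mathbf y)}.$$
For every decoder, the error probabilities of these two inputs add up to at least this number. Thus a good code has maximal error at least $\frac12\max_{\mathbf y\in\mathcal C_Y}e^{F(\mathbf y)}$. Any other code has maximal error at least $\frac12$. Hence $E^*_m\le E$. Also $E\le q$, because $G\ge-qn$.

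For (5), take $\mathcal C_X$ from Fact 2, and let $\mathcal C_Y$ be a type class whose type tends to $P$. By (3), on $\mathcal C_Y$,
$$F(\mathbf y)\le-nq\Big(\bar d-\kappa-\frac1{\sqrt q-1}-\frac{\ell^2}q-o_n(1)\Big).$$
This gives (5) for large $q$. ∎

### Appendix A.2

*Proof of Lemma 3.* Put $\lambda=8\ell^2/q$ and $B_\tau=\{\mathbf y\in\mathcal Y^n:F(\mathbf y)\le-n(E-\tau)\}$. We claim that, for each fixed $\tau>0$ and all large $n$,
$$|B_\tau|\le e^{n(R_Y+\lambda\tau/2)}.\tag{7}$$
Suppose that (7) fails for infinitely many $n$. Since $|\mathcal Y|\le q$, we have $\lambda\tau/2\le\ell$. So $r=\lfloor n\lambda\tau/(4\ell)\rfloor$ is at most $n/2$.

Take any set of at least $e^{nR_Y}$ words that is constant on some previously chosen positions. There is another position at which some nonzero letter has relative frequency at least $q^{-2}$. Otherwise each coordinate of a uniform word of the set would have entropy at most $h(1/q)+\ell/q<R_Y$, contradicting subadditivity.

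Starting from $B_\tau$, fix such a letter $r$ times in succession. This is possible because $|B_\tau|q^{-2r}\ge e^{nR_Y}$. We obtain at least $e^{nR_Y}$ words of $B_\tau$ that carry the same nonzero letters in $r$ positions.

Delete these positions from those words and from all words of $\mathcal C_X$. By (2) and (5), each deletion increases $G$ by at most $q(1-(\log\ell)/\ell)\le E-q/\ell$. Since $rq/\ell=n(2\tau-o_n(1))$, all values of $G$ in the punctured code are at most
$$-n(E-\tau)+r(E-q/\ell)\le-(n-r)E-n\tau/2.$$
This is negative, so the punctured words of $\mathcal C_X$ remain distinct. The second user's words remain distinct by construction. We have obtained good codes of length $n-r$, with rates $(R_X,R_Y)$ and pair exponent at least $E+\tau/2$. This contradicts the definition of $E$ and proves (7).

Now define
$$\nu(\mathbf y)\propto\exp\big(-\lambda\max\{0,F(\mathbf y)+nE\}\big).$$
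The words of $\mathcal C_Y$ contribute at least $e^{n(R_Y-o_n(1))}$ to the normalizing sum, which proves (a).

For fixed $\tau>0$ and each integer $i\ge2$, (7) gives
$$\nu(B_{(i+1)\tau}\setminus B_{i\tau})\le e^{-n(\lambda\tau(i-1)/2-o_n(1))}.$$
Since $F\le0$, a bounded number of these sets cover the complement of $B_{2\tau}$. Thus $\nu(B_{2\tau})\to1$ for every $\tau>0$, which proves (b).

The change of letter in (c) alters $F$ by at most $\log L_2$. It therefore alters $\nu$ by a factor at most $L_2^\lambda\le2$. ∎

### Appendix A.3

*Proof of Lemma 4.* (a) If at least half of the letters of $\mathbf y$ are nonzero, then (2), (3) and (5) give
$$F(\mathbf y)\ge-q\Delta(\mathbf y)\ge-nq\Big(1-\frac{\log\ell}{2\ell}\Big)\ge-n(E-1).$$
By Lemma 3(b), $\mathbf Y$ therefore has more than $n/2$ zeros with probability $1-o_n(1)$.

Let $k_0=\lfloor\log_q(M/n)\rfloor=n(\kappa+o_n(1))$. Choose $\mathbf X$ uniformly and independently of $\mathbf Y$. If possible, let $\mathbf X'$ be another codeword agreeing with $\mathbf X$ at the first $k_0$ zeros of $\mathbf Y$. Otherwise let it be any other codeword. On any $k_0$ given positions, at most $q^{k_0}\le M/n$ codewords have a restriction shared with no other codeword. This proves (a).

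(b) By Lemma 3(b), the bound $F\le0$, and (5),
$$\mathbb EF(\mathbf Y)\le-nq(\bar d-\kappa-3q^{-1/2}).\tag{8}$$
Since $\mathbb E_{\pi_0}G\le\mathbb EF$, part (a) and (3) give $\mathbb E\Delta(\mathbf Y)\ge n(\bar d-4q^{-1/2})$. The definition of $P$ implies $-\log P(y)=R_Y+2\beta c_1(\bar d-d(y))$. Hence
$$0\le D(\nu\|P^n)=nR_Y-H(\nu)+2\beta c_1\big(n\bar d-\mathbb E\Delta(\mathbf Y)\big).$$
Lemma 3(a) gives $nR_Y-H(\nu)\le n\,o_n(1)$. It follows that $D(\nu\|P^n)=O(n\ell q^{-1/2})\le n\xi^2$, and also that
$$\mathbb E\Delta(\mathbf Y)\le n(\bar d+o_n(1)).\tag{9}$$
The bound on the marginals follows from $\sum_tD(\nu_t\|P)\le D(\nu\|P^n)$ and the Pinsker and Cauchy–Schwarz inequalities.

(c) Fix any pair $\sigma$, and average $G(\sigma,\mathbf Y)\le F(\mathbf Y)$ over $\nu$. By (3), (8) and (9),
$$\sum_{t\in A(\sigma)}\mathbb Ed(Y_t)\le n(\kappa+4q^{-1/2}).$$
By (b), the left side is at least $|A(\sigma)|\bar d-n\xi$. So we may take $k=\lfloor n(\kappa+2\xi)/\bar d\rfloor+1$, which is $n(\kappa+O(\ell^{-2}))$. ∎

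### Appendix A.4

*Proof of Lemma 5.* Apply (6) to $\pi_0$. By (3) and Lemma 4(a), $\mathbb E_\pi\sum_{t\in A}d(Y_t)\ge n(\kappa-\xi)$. On the other hand, $\sum_{t\in A}d(Y_t)\le|A|-\frac12|A\cap T_1|$ and $|A|<k$. Therefore
$$\mathbb E_\pi(k-|A|)=O(n/\ell^2),\qquad\mathbb E_\pi|A\cap T_1|=O(n/\ell^2).\tag{10}$$
By Lemma 4(c), any $k$ positions determine a codeword. Given $\mathbf X$ and $A$, the word $\mathbf X'$ is thus determined by its first $k-|A|$ letters outside $A$. Hence
$$H(\sigma)\le\log M+nh(k/n)+\ell\,\mathbb E_\pi(k-|A|)\le n(R_X+o(1)).$$

For the second assertion, let $T=(T_1,T_2)$. We construct an admissible law $\pi_1$ with many matches of the first kind, under which $(\sigma,T)$ has the same law as under $\pi$. Three estimates are needed.

First, by Lemma 4(b), the probability that $Y_t\in\mathcal Y_i$, averaged over $t$, is within $\xi$ of $\theta_i$. Subadditivity and concavity of entropy give
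$$H(T)=O\big(n\theta\log(1/\theta)\big)=o(\gamma n).\tag{11}$$

Second, $\theta_1-k/n\ge\rho/(2\ell)$, because $R_Y-R_X\ge2\rho$. By Hoeffding's inequality, $P^n(|T_1|<k)\le e^{-n\rho^2/(2\ell^2)}$. Every event $B$ satisfies $\nu(B)\log(1/P^n(B))\le D(\nu\|P^n)+\log2$. Thus
$$\nu(|T_1|<k)=O(\ell^2\xi^2)=o(1).\tag{12}$$

Third, if $X$ has any law $p$ on $\mathcal X$, and $U$ is independent and uniform on $[N]$, then
$$\mathrm{TV}\big((U,f_U(X)),\text{uniform}\big)\le\varepsilon+\frac{4(\ell-H(p)+1)}{\gamma\ell}.\tag{13}$$
To see this, let $a$ be the total mass of the letters with $p(x)>q^{\gamma/2-1}$. There are at most $q^{1-\gamma/2}$ such letters, so $H(p)\le\log2+\ell-a\gamma\ell/2$. If $a\le\frac12$, the law conditioned on the other letters has atoms at most $2q^{\gamma/2-1}\le\varepsilon^2/(2L_1)$. Fact 4 then bounds the distance by $\varepsilon+a$. So in all cases the distance is at most $\varepsilon+2a$, which gives (13).

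To define $\pi_1$, first draw $T$. If $|T_1|<k$, draw the rest according to $\pi(\cdot|T)$. Otherwise let $t_1<\dots<t_k$ be the first $k$ elements of $T_1$, and generate the pairs $(X_{t_i},Y_{t_i})$ in order, as follows.

Let $p_i$ be the $\pi$-conditional law of $X_{t_i}$ given $T,X_{t_1},\dots,X_{t_{i-1}}$. Let $p_i'$ be the $\nu$-conditional law of $Y_{t_i}$ given $T,Y_{t_1},\dots,Y_{t_{i-1}}$. Draw $X_{t_i}\sim p_i$ and an independent uniform $U_i\in[N]$. Draw $Y_{t_i}\sim p'_i$, maximally coupled with $(U_i,f_{U_i}(X_{t_i}))$. Say that step $i$ *fails* if these two differ.

Finally, complete $\sigma$ from its $\pi$-conditional law given $T$ and the generated letters of $\mathbf X$. Complete $\mathbf Y$ from its $\nu$-conditional law given $T$ and its own generated letters. The laws of $(\sigma,T)$ and of $\mathbf Y$ are unchanged, so $\pi_1$ is admissible.

Conditionally on a value $\tau$ of $T$ with $|T_1|\ge k$, the mean of $\sum_i(\ell-H(p_i))$ is $k\ell-H(\mathbf X|T=\tau)$, since $k$ letters determine $\mathbf X$. This expression is nonnegative for every value $\tau$, because $M\le q^k$. By (11), its average is at most
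$$k\ell-\log M+H(T)=o(\gamma n).$$

Under $P^n$, given $T$, the letters on $T_1$ are independent and uniform on $\mathcal Y_1$. By the chain rule, the mean of $\sum_iD(p_i'\|\text{uniform})$ is at most $D(\nu\|P^n)$. So the mean of $\sum_i\mathrm{TV}(p_i',\text{uniform})$ is at most $n\xi$. By (13), the expected number of failures is at most
$$k\varepsilon+\frac{4(o(\gamma n)+k)}{\gamma\ell}+n\xi=o(n/\ell).$$

A step that does not fail gives a match unless $t_i\in A$. By (10) and (12),
$$\mathbb E_{\pi_1}m_1\ge n(R_X-o(1))/\ell.$$
The first two terms on the right of (3) depend only on $(\sigma,T)$. Hence (6) gives
$$\ell^2\,\mathbb E_{\pi_1}m_1\le\ell^2\,\mathbb E_\pi m_1+n\log L_2+2\log M.$$
It follows that $\mathbb E_\pi m_1\ge n(R_X-o(1))/\ell$. Since $\log L_1=(1-o(1))\ell$, the proof is complete. ∎

### Appendix A.5

*Proof of Lemma 6.* Expectations in this proof are under $\pi$.

For fixed $\sigma$, a letter drawn from $P$ gives a match of the first kind with probability at most $2\theta_1/L_1$. It gives one of the second kind with probability at most $\theta_2/L_2$. So the mean of $L_1^{m_1}L_2^{m_2}$ under $P^n$ is at most $(1+2\theta_1+\theta_2)^n$. Let $\pi_\sigma$ be the law of $\sigma$. The variational formula for relative entropy gives
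$$\begin{aligned}\mathbb E[m_1]\log L_1+\mathbb E[m_2]\log L_2&\le D(\pi\|\pi_\sigma\times P^n)+n(2\theta_1+\theta_2)\\&=I(\sigma\wedge\mathbf Y)+D(\nu\|P^n)+n(2\theta_1+\theta_2)\\&\le H(\sigma)+n\cdot o(1).\end{aligned}$$
By Lemma 5,
$$\mathbb E[m_2]\log L_2\le n\cdot o(1).\tag{14}$$
Suppose that $\mathbb E\max_\sigma\mu_{\mathbf Y}(\sigma)<1/\ell$. We will contradict (14).

Put $s_t(\sigma)=\{x_t,x_t'\}$ if $x_t\ne x'_t$, and $s_t(\sigma)=*$ otherwise. Given $\mathbf Y$, draw $\sigma$ and $\tilde\sigma$ independently from $\mu_{\mathbf Y}$. They consist of the same two codewords with probability at most $2/\ell$. Otherwise some member $\mathbf v$ of $\tilde\sigma$ does not belong to $\sigma$. In that case $s_t(\sigma)=s_t(\tilde\sigma)$ implies $t\in A(\sigma)$ or $v_t\in\{x_t,x'_t\}$. By Lemma 4(c), this holds for at most $3k$ positions. Let $a_t$ be the largest atom of the law of $s_t$ under $\mu_{\mathbf Y}$. We have shown that
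$$\sum_t\mathbb Ea_t^2\le3k+2n/\ell=O(n/\ell).\tag{15}$$

For $t\in T_2$, let $\mu^t$ be the law obtained from $\mu_{\mathbf Y}$ by omitting the factor $L_2$ for a match at position $t$ and renormalizing. It does not depend on which letter of $\mathcal Y_2$ occupies position $t$, and $\mu^t\le L_2\mu_{\mathbf Y}$.

Call $t\in T_2$ *exceptional* if the law of $s_t$ under $\mu^t$ has an atom greater than $\varepsilon^2/(2L_2)$. Then $a_t>\varepsilon^2/(2L_2^2)$. By (15), the expected number of exceptional positions is
$$O\big(nL_2^4\varepsilon^{-4}/\ell\big)=O\big(n\ell^{-1/5}\log^4\ell\big)=o(n\theta).$$

Condition on $t\in T_2$ and on all the other letters of $\mathbf Y$. This determines $\mu^t$. Suppose that $t$ is not exceptional. By Fact 4, all but a fraction $2\varepsilon$ of the letters $(j,b)\in\mathcal Y_2$ satisfy
$$\mu^t\big(g_j(s_t)=b\big)\ge\frac1{2L_2}.$$
By Lemma 3(c), $Y_t$ is such a letter with conditional probability at least $1-4\varepsilon$. After removing the atom $*$, the $\mu^t$-probability $\alpha$ of a match with such a letter is at least $1/(3L_2)$. Its $\mu_{\mathbf Y}$-probability is then
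$$\frac{L_2\alpha}{L_2\alpha+1-\alpha}\ge\frac14.$$

Sum over $t$ and use $\mathbb E|T_2|\ge n(\theta_2-\xi)$. This gives $\mathbb Em_2\ge n\theta(\frac14-o(1))$. Since $\theta\log L_2=\rho/11+o(1)$,
$$\mathbb E[m_2]\log L_2\ge n\big(\rho/44-o(1)\big).$$
For large $q$ this contradicts (14). ∎

### Appendix A.6

*Proof of Theorem 2.* Let $q$ be a large power of $4$. As before, $o(1)$ refers to $q\to\infty$. Put
$$\ell=\log q,\quad\kappa_i=R_i/\ell,\quad\Lambda=q^{1/4},\quad p_i=e^{-\Lambda/(1-\kappa_i)},\quad\Gamma=q/\ell.$$
The inputs $x_1,\dots,x_K$ lie in $\mathbb F_q$. The output has conditionally independent components $Z_1,\dots,Z_K$. Each $Z_i$ is an erasure with probability $p_i$. In addition, for each $x'\ne x_K$, the component $Z_K$ equals $\{x_K,x'\}$ with probability $p_K(\Gamma^v-1)$, where
$$v=\#\{i<K:x_i\in\{x_K,x'\}\}.$$
In all remaining cases $Z_i=x_i$. Since $q^Kp_i\to0$, this is a channel for large $q$, and all components equal their inputs with probability at least $\frac12$.

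We prove that
$$E^*_{av}\ge\Lambda-o(1),\qquad E^*_s\le\Lambda-\sum_{i<K}R_i+o(1).\tag{16}$$
Together with Fact 1 and $E_m^*\le E_s^*$, these bounds imply the theorem.

*The first bound.* Give user $i$ a code from Fact 2 with parameter $\kappa_i$. The algebraic geometry codes of [17] can be taken on the same curves for all $\kappa_i$, so the lengths are common. Distinct codewords of user $i$ agree in fewer than $k_i=\lceil n(\kappa_i+2q^{-1/2})\rceil$ positions. Translate the first $K-1$ codes by independent uniform vectors. Decode user $i$ to any codeword consistent with the $i$th output component.

For $i<K$, an error requires at least $n-k_i$ erasures. Its probability is at most
$$\binom n{k_i}p_i^{n-k_i}\le e^{-n(\Lambda-o(1))}.$$

For user $K$, consider a competitor whose agreement set with the transmitted word is $A$. Averaged over the translations, it is consistent with probability at most $p_K^{n-|A|}(1+2/\ell)^{(K-1)n}$. There are at most $q^{k_K-|A|}$ such competitors, and $qp_K\le1$. Summing over the sets $A$ with $|A|<k_K$ bounds the error probability by
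$$e^{nh(k_K/n)}p_K^{n-k_K}(1+2/\ell)^{(K-1)n}\le e^{-n(\Lambda-o(1))}.$$
Some fixed choice of translations has average error no larger than the sum of these $K$ bounds.

*The second bound.* Consider stochastic codes with the given rates. By discarding messages, assume $\frac1n\log M_i\to R_i$. We need only consider lengths at which the maximal error is at most $e^{-n(\Lambda-\sum_iR_i)}$. Put $\delta=q^{-1/8}$ and $n_i=\lceil n(\kappa_i+\delta)\rceil<n/2$.

Fix a user $i$ and a set $I$ of $n_i$ positions. Consider the event that $Z_i$ is erased exactly outside $I$ and that all other output symbols equal their inputs. For any inputs, it has probability at least
$$2^{-n}p_i^{n-n_i}\ge e^{-n(\Lambda-\Lambda\delta+1)}.$$
Since $\Lambda\delta=q^{1/8}$, this is exponentially larger than the maximal error. So, for every message tuple, the probability over the encoders that the decoder errs on this output is $o_n(1)$.

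Average over the messages of user $i$, and fix suitable words for the other users. We obtain disjoint sets $D^I_m\subset\mathbb F_q^I$ such that the encoding of $m$, restricted to $I$, lies in $D_m^I$ with probability $1-o_n(1)$ on average over $m$.

Apply this to the first $n_i$ positions and to the last $n_i$ positions. For at least half of the messages $m$, both sets have size at most $8q^{n_i}/M_i\le e^{2\delta\ell n}$, and both restrictions lie in their sets with probability at least $\frac12$. Retain these messages. Each retained $m$ has words $a_m$ and $b_m$, one in each of its two sets, such that
$$\Pr(\text{the encoding of }m\text{ begins with }a_m\text{ and ends with }b_m)\ge e^{-5\delta\ell n}.\tag{17}$$
For each user, the prefixes $a_m$ are distinct.

Put $k_0=\lfloor\log_q(M_K/4)\rfloor=n(\kappa_K+o_n(1))\le n_K$. Call two distinct retained messages of user $K$ *partners* if their suffixes have the same last $k_0$ letters. At most $M_K/4$ retained messages have no partner. Discard them.

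For every user $i$, the prefixes of the remaining messages form a fraction at least $e^{-2\delta\ell n}$ of $\mathbb F_q^{n_i}$. By Fact 5, some word of $\mathbb F_q^n$ has prefixes whose distances to these $K$ sets add up to at most $Kn\sqrt{\delta\ell}$. Since $n_i\le n_K$, we can therefore choose remaining messages $m_1,\dots,m_K$ with the following property. For each $i<K$, the prefixes of $m_i$ and $m_K$ agree in at least $n(\kappa_i-K\sqrt{\delta\ell})$ positions.

Let $m_K'$ be a partner of $m_K$. Couple their encodings so that the two events in (17) occur together with probability at least $e^{-5\delta\ell n}$. Use the same encodings of $m_1,\dots,m_{K-1}$ with both. All the events in (17) then occur with probability at least $e^{-5K\delta\ell n}$.

Define the overlap of two distributions as the sum of their pointwise minima. For the two coupled inputs, the overlap of the output laws at a position is $1$ if the two letters of user $K$ agree. At every position it is at least $p_K\Gamma^{\#\{i<K:x_i=x_K\}}$. The overlap of product distributions is at least the product of the overlaps, and overlap is jointly concave. Hence the output laws of $(m_1,\dots,m_{K-1},m_K)$ and $(m_1,\dots,m_{K-1},m_K')$ have overlap at least
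$$e^{-5K\delta\ell n}\,p_K^{\,n-k_0}\prod_{i<K}\Gamma^{\,n(\kappa_i-K\sqrt{\delta\ell})}\ge\exp\Big(-n\Big(\Lambda-\sum_{i<K}R_i+o(1)\Big)\Big).$$
One of the two tuples has error probability at least half of this number. This proves (16). ∎

## References

[1] R. Ahlswede, "Multi-way communication channels," *Proc. 2nd Int. Symp. Information Theory*, 1971.

[2] H. Liao, *Multiple Access Channels*, Ph.D. thesis, University of Hawaii, 1972.

[3] G. Dueck, "Maximal error capacity regions are smaller than average error capacity regions for multi-user channels," *Probl. Control Inform. Theory*, vol. 7, 1978.

[4] R. Ahlswede and N. Cai, "Seminoisy deterministic multiple-access channels: coding theorems for list codes and codes with feedback," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] N. Cai, "The maximum error probability criterion, random encoder, and feedback, in multiple input channels," *Entropy*, vol. 16, 2014.

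[6] P. Noorzad, M. Effros and M. Langberg, "Can negligible cooperation increase network reliability?" arXiv:1601.05769.

[7] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[8] Y.-S. Liu and B. L. Hughes, "A new universal random coding bound for the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[9] A. Nazari, A. Anastasopoulos and S. S. Pradhan, "Error exponent for multiple-access channels: lower bounds," arXiv:1010.1303.

[10] E. Haim, Y. Kochman and U. Erez, "Distributed structure: joint expurgation for the multiple-access channel," arXiv:1207.1345.

[11] E. A. Haroutunian, "Lower bound for the error probability of multiple-access channels," *Probl. Peredachi Inf.*, vol. 11, 1975.

[12] A. Nazari, S. S. Pradhan and A. Anastasopoulos, "A new sphere-packing bound for maximal error exponent for multiple-access channels," arXiv:0803.3645.

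[13] A. Nazari, S. S. Pradhan and A. Anastasopoulos, "New bounds on the maximal error exponent for multiple-access channels," *Proc. IEEE Int. Symp. Information Theory*, 2009.

[14] A. Nazari, S. S. Pradhan and A. Anastasopoulos, "A new upper bound on the average error exponent for multiple-access channels," arXiv:1010.1322.

[15] B. Derrida, "Random-energy model: an exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[16] M. Mézard and A. Montanari, *Information, Physics, and Computation*, Oxford University Press, 2009.

[17] M. A. Tsfasman, S. G. Vlăduţ and T. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound," *Math. Nachr.*, vol. 109, 1982.

[18] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *Amer. Math. Monthly*, vol. 74, 1967.

[19] S. P. Vadhan, "Pseudorandomness," *Found. Trends Theor. Comput. Sci.*, vol. 7, 2012.

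[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
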